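\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tr}{^\intercal}
\newcommand{\Col}{\mbox{\textsc{Col}}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\spn}{span}

\title{The Cost of Extending von Neumann's Reduction\\ from Linear Programs to Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Von Neumann's reduction of the assignment problem to a zero-sum game, and its extension by Adler, Bullinger, and Vazirani to linear programs with positive objective and constraint vectors, write down the game by a simple formula in the data. Each player plays one of the two LPs, and the value of the game determines their value. We ask how complicated such a formula must become once a single entry of the constraint vector is negative.

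The answer is exponential, already for packing LPs with one covering constraint, and even if the formula may fail on a null set of real data. With $n$ variables and $n$ packing constraints, the least degree of a rational formula whose game reveals the value of the LP is $2^n$, up to polynomial factors. Whatever its value, a game in which one player's optimal strategy is a linear-fractional image of the primal solution needs exponential size or degree. If the strategy may also carry auxiliary variables, then a game of linear size and subexponential degree needs $\Omega(n)$ of them. Dantzig's symmetric game attains this bound.
\end{abstract}

\section{Introduction}

The Minimax Theorem \citep{vN28} and LP duality are tied together by reductions in both directions. For the harder direction, from linear programs (LPs) to games, there are two classical designs. The game of \citet{Da51} is symmetric, has value zero, and lets each player carry a primal and a dual solution at once. The hide-and-seek game of \citet{vN53} gives the primal LP to one player and the dual LP to the other, but it treats only the assignment problem.

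\citet{ABV24} extended the second design to all LPs $\max\{c\tr x : Ax\le b,\ x\ge\zero\}$ with $b>\zero$ and $c>\zero$ and, after preprocessing, to those with $A\ge\zero$. Three features of their reduction concern us here.
\begin{enumerate}
\item The payoffs are given by a formula of low degree, namely $A_{ij}/(b_ic_j)$, which is valid for real data.
\item The value of the game determines the value of the LP.
\item The optimal strategy of each player is an optimal solution of that player's LP, up to a linear-fractional change of coordinates.
\end{enumerate}
They ask for an extension to all LPs. The last two features alone are not hard to obtain: one can play the Lagrangian on two simplices that are large enough to contain optimal solutions. But this hides the difficulty in the size of the simplices. We therefore ask a quantitative question. \emph{How large must the degree of the formula be, if the second or the third feature is to survive beyond $b>\zero$?}

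We answer this question for a minimal departure from the known cases. In the production planning problem of \citet{ABV24}, a planner makes $n$ goods from $m$ resources. We take all data positive and add one \emph{quota} $a\tr x\ge\beta$. In standard form, the constraint vector then has exactly one negative entry. For $m=n$, our results read as follows.
\begin{enumerate}
\item The least degree of a formula whose game reveals the value of the LP is $2^n$, up to polynomial factors (Theorem~\ref{thm:value}). The lower bound holds for games of any size. The upper bound is attained by an $(n+2)\times(n+1)$ game that also separates the roles of the players.
\item The same degree is necessary for any formula that bounds the optimal solutions, as the repaired versions of Dantzig's game require (Corollary~\ref{cor:bound}).
\item Even if the value may be uninformative, and even if only one player is asked to play her own LP, the size or the degree must be exponential. This remains so if her strategy may contain a bounded number of arbitrary extra coordinates. Games of linear size and subexponential degree need $\Omega(n)$ extra coordinates (Theorem~\ref{thm:roles} and Corollary~\ref{cor:roles}).
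\end{enumerate}
Thus, among formulas of polynomial size and degree for real data, no complete generalization of von Neumann's reduction exists. The bounds are unconditional. They differ in nature from the known gap in Dantzig's reduction, which concerns degenerate instances, because we allow the formula to fail on any null set. They do not restrict constructions that use the bit length of the data; see Section~\ref{sec:comp}.

The proofs study instances in which the quota shrinks the feasible region to an edge. There the value of the LP is discontinuous, while the value of a game is continuous in its payoffs. These instances form exponentially many varieties of codimension two, and the first result comes from determining the least degree of a hypersurface through all of them. Continuity does not suffice for the third result, since Dantzig's game is continuous in the data. There we show that near most of these varieties, a game of low degree cannot tell the optimal solution from its neighbors on the edge.

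\paragraph{Related Work}
The gap in Dantzig's reduction was closed by \citet{Ad13}, and games that also give Farkas certificates are due to \citet{BR23}, \citet{vS24}, and \citet{AvS26}. Their single-game reductions all use an a priori bound on solutions. \citet{AvS26} note that for real data they know no strongly polynomial way to obtain such a bound without first resolving the LP. Simplifying a reduction of \citet{Ad13}, they avoid the bound by solving up to $m+n$ games in sequence. We are not aware of earlier lower bounds on the degree of a reduction.

Several of our ingredients are classical. Discontinuities of the value of an LP are surveyed by \citet{We85}. Our estimate of the dual solution follows the principle that large solutions occur only near ill-posed instances \citep{Re94}. The truncated Lagrangian game is folklore, as is finding a vanishing polynomial by counting dimensions. Cutting a variety with its own translates is familiar from zero estimates in transcendence theory \citep{Ph86}.

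\section{Preliminaries}

Throughout, $m\ge1$, $n\ge2$, and $[m]=\{1,\dots,m\}$. Inequalities between vectors are read entry by entry. We study the following pair of LPs, where $A\in\mathbb R^{m\times n}$ has rows $A_1,\dots,A_m$.
\begin{align*}
(Q)\qquad \max\quad & c\tr x & (Q^*)\qquad \min\quad & b\tr y-\beta y_0\\
\text{s.t.}\quad & Ax\le b,\quad a\tr x\ge\beta & \text{s.t.}\quad & A\tr y-y_0a\ge c\\
& x\ge\zero & & y\ge\zero,\quad y_0\ge0
\end{align*}
An \emph{instance} is a vector $z=(A,b,a,\beta,c)$ of $D=(m+1)(n+1)+n$ positive reals. Its feasible region is bounded. For a feasible instance, $\opt(z)$ denotes the optimal value. Almost every feasible instance, in the sense of Lebesgue measure, has a unique optimal solution $x^*(z)$.

In the zero-sum game with matrix $M$, the column player pays the row player. Her minimax strategies $q$ and the value $v$ of the game are the optimal solutions of
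\[
(\Col)\qquad \min\ v\quad\text{s.t.}\quad Mq\le v\one,\quad \one\tr q=1,\quad q\ge\zero .
\]
The value is a continuous function of $M$. When $M=M(z)$ depends on an instance, we denote the value by $v(z)$. The \emph{size} $N$ of a game is its number of rows plus its number of columns.

A \emph{formula of degree $d\ge1$} is a matrix, or a tuple of matrices, whose entries are real polynomials in $z$ divided by a common nonzero polynomial, where all these polynomials have degree at most $d$. Formulas may depend arbitrarily on $m$ and $n$. We formalize the second and third features separately.

\begin{definition}\label{def:value}
Let $h$ be a nonzero polynomial and $\Omega_h$ the set of instances with $h(z)\ne0$. Games $M(z)$ \emph{reveal the value away from $h$} if $M$ is continuous on each connected component of $\Omega_h$, and there is a continuous map $\Phi:\Omega_h\times\mathbb R\to\mathbb R\cup\{\infty\}$ such that $\opt(z)=\Phi(z,v(z))$ for almost every feasible $z$. For a formula, we take $h$ to be its denominator.
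\end{definition}

Here $\mathbb R\cup\{\infty\}$ is the projective line, so $\Phi(z,v)=1/v$ is allowed.

\begin{definition}\label{def:primal}
A \emph{primal reduction with $k$ auxiliary variables} is a formula $(M,U)$, where $M$ is a game matrix and $U$ maps vectors $(x,t,\xi)\in\mathbb R^n\times\mathbb R\times\mathbb R^k$ linearly to the space of the variables $(q,v)$ of $(\Col)$. The columns of $U$ are linearly independent over the rational functions, except that the column of $t$ may be zero. For almost every feasible instance, we require the following.
\begin{enumerate}[label=(\roman*)]
\item For $x=x^*(z)$, there is $\xi$ such that $U(x,1,\xi)$ is a positive multiple of an optimal solution of $(\Col)$.
\item Every feasible $x$ for which such a $\xi$ exists is a scalar multiple of $x^*(z)$.
\end{enumerate}
\end{definition}

Nothing is required of the row player, and $\xi$ may depend on $z$ in any way. In particular, if we only want the strategy $q$ to be an image of $x^*$, then we can let the value be an auxiliary variable, so that $k=1$.

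\begin{example}\label{ex:known}
Without the quota, the game of \citet{ABV24} satisfies both definitions, with $\Phi(z,v)=1/v$, $U=\operatorname{diag}(c_1,\dots,c_n,1)$, and $k=0$. Dantzig's game for $(Q)$ is a primal reduction with $U(x,t,\xi)=(\xi,x,t,0)$, where $\xi$ is the dual solution. It has size $2(m+n+2)$, degree $1$, and $k=m+1$.\hfill$\lhd$
\end{example}

We use the B\'ezout inequality in the following form \citep{He83}. If $Y,Y'\subseteq\mathbb C^D$ are irreducible varieties, then the degrees of the irreducible components of $Y\cap Y'$ sum to at most $\deg Y\cdot\deg Y'$.

\section{Limits of Von Neumann's Reduction}

We first describe the instances that cause the difficulty. We then treat the value of the game, and finally the roles of the players.

\subsection{Critical Instances}

\begin{example}\label{ex:jump}
For $\varepsilon>0$ and $0<\tau<1$, consider
\[
\max\ x_1+2x_2\quad\text{s.t.}\quad x_1+x_2\le1,\quad (1+\varepsilon)x_1+x_2\ge1+\varepsilon\tau,\quad x\ge\zero .
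\]
The constraints imply $x_1\ge\tau$, so the optimal solution is $(\tau,1-\tau)$ and the value is $2-\tau$. As $\varepsilon\to0$, the data converge to an instance that does not depend on $\tau$.\hfill$\lhd$
\end{example}

To generalize this example, we write the slacks as linear forms in $X=(x,t)\in\mathbb R^{n+1}$:
\[
s_0=a\tr x-\beta t,\qquad s_i=b_it-A_ix\quad(i\in[m]),\qquad s_{m+j}=x_j\quad(j\in[n]).
\]
For a linear form $g$, we abbreviate $g(x,1)$ to $g(x)$. For an index set $T$, we write $s_T$ for the family $(s_i)_{i\in T}$. We call $(A_i,b_i)$ \emph{row $i$} of the data, and $(a,\beta)$ \emph{row $0$}. Let $\mathcal T$ consist of the $(n-1)$-element subsets of $[m+n]$ that meet $[m]$, and put
\[
\Gamma:=|\mathcal T|=\binom{m+n}{n-1}-n .
\]
For $T\in\mathcal T$, let $L_T(z)=\{x: s_i(x)=0\text{ for all }i\in T\}$. An instance is \emph{$T$-critical} if
\begin{enumerate}[label=(\roman*)]
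\item $L_T(z)$ is a line and contains a point at which $s_i>0$ for all $i\in[m+n]\setminus T$, and
\item $s_0=-\sum_{i\in T}w_is_i$ with all $w_i>0$.
\end{enumerate}
Its feasible region is then a segment $E\subset L_T(z)$. If moreover $T\subseteq[m]$ and $c\tr=\sum_{i\in T}w'_iA_i$ with all $w'_i>0$, we call the instance \emph{flat}. In this case, $E$ is also the set of optimal solutions of the LP without the quota.

Let $Z_T\subset\mathbb C^D$ be the Zariski closure of the set of complex data with $s_0\in\spn(s_T)$. For $T\subseteq[m]$, let $Z'_T$ be the closure of the set where, in addition, $c\tr\in\spn(A_i:i\in T)$. These sets are parametrized, generically one-to-one, by $(A,b,c,w)$ and $(A,b,w,w')$. Hence $Z_T$ and $Z'_T$ are irreducible, of codimension $2$ and $3$, respectively.

Write $I=T\cap[m]$ and $C=\{j\in[n]:m+j\notin T\}$, so that $|C|=|I|+1$. The \emph{block of $T$} is the $(|I|+1)\times(|I|+2)$ matrix of data in the rows $I\cup\{0\}$, restricted to the columns in $C$ and the right-hand side. The condition $s_0\in\spn(s_T)$ says exactly that row $0$ of the block is a combination of its other rows.

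Critical instances exist. Choose $A>\zero$ whose $I\times C$ submatrix has rank $|I|$, and $x\ge\zero$ with support $C$. Let $b_i=A_ix$ for $i\in I$ and $b_i>A_ix$ otherwise. Let $w_i=1$ on $I$, and let $w_i>0$ be small on $T\setminus I$. The defining conditions are open in the real parameters, and a nonempty open set of real parameters is Zariski dense. We therefore have the following \emph{genericity principle}: given finitely many polynomials, none vanishing identically on $Z_T$, every $T$-critical instance can be approximated by $T$-critical instances at which none of them vanishes. The same holds for flat instances and $Z'_T$.

\begin{lemma}\label{lem:perturb}
Let $z$ be $T$-critical, let $c\tr x$ be nonconstant on $E$, and let $\bar x$ lie in the relative interior of $E$. For every neighborhood of $(z,\bar x)$, there is a nonempty open set of feasible instances $z'$ with unique optimal solutions such that $(z',x^*(z'))$ lies in this neighborhood. Moreover, the constraints tight at $x^*(z')$ are those in $T\cup\{0\}$, and their gradients are linearly independent.
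\end{lemma}

\begin{proof}
For small $\varepsilon>0$, replace $s_0$ by $s_0^\varepsilon(x)=s_0(x)+\varepsilon(c\tr\bar x-c\tr x)$. Then
\[
c\tr\bar x-c\tr x=\frac1\varepsilon\Big(s_0^\varepsilon(x)+\sum_{i\in T}w_is_i(x)\Big).
\]
Exactly these $n$ constraints are tight at $\bar x$. Their gradients are independent, since $s_0^\varepsilon$ is nonconstant on $L_T$. So $\bar x$ is a nondegenerate optimal vertex with positive multipliers, and this basis stays uniquely optimal under small changes of the data.
\end{proof}

The next lemma says that a polynomial of low degree can detect only few of our varieties.

\begin{lemma}\label{lem:count}
Let $P$ be a nonzero polynomial in $z$ of degree $\Delta$.
\begin{enumerate}
\item $P$ vanishes on $Z_T$ for at most $n(D+1)\Delta^2$ sets $T\in\mathcal T$.
\item $P$ vanishes on $Z'_T$ for at most $m(D+1)^2\Delta^4$ sets $T\in\mathcal T$ with $T\subseteq[m]$.
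\end{enumerate}
\end{lemma}

\begin{proof}
For a variety $Y$, let $\dep(Y)$ be the set of coordinates along which $Y$ is not invariant under translation. In the first case, let $V_T=Z_T$, let $Q_T$ be the set of coordinates in the block of $T$, and put $(r,\Lambda)=(2,n)$. In the second case, let $V_T=Z'_T$, let $Q_T$ consist of $c$ and the rows $T\cup\{0\}$, and put $(r,\Lambda)=(3,m)$. In both cases, $V_T$ has codimension $r$ and $\dep(V_T)\subseteq Q_T$.

We first claim that, for a proper irreducible subvariety $Y\subset\mathbb C^D$, at most $\Lambda$ sets $T$ satisfy
\begin{equation}\label{eq:dep}
V_T\subseteq Y\quad\text{and}\quad\dep(Y)\subseteq Q_T .
\end{equation}
Since $Y$ is proper, generic data cannot be moved into $V_T\subseteq Y$ by changing only coordinates outside $\dep(Y)$.

In the first case, it follows that $\dep(Y)$ meets every row in $I$, as otherwise we could set that row equal to row $0$. It also meets all but at most one of the columns in $C$. Indeed, if it missed two, we could choose $w$ to match row $0$ on the other $|I|$ columns of the block and then adjust the two remaining entries of $a$. Thus $Y$ determines $I$ and leaves at most $n$ choices for $C$. In the second case, $\dep(Y)$ meets all but at most one of the rows in $T$, as otherwise we could set one of them to $(a,\beta)$ and another to $(c,0)$. This leaves at most $m$ choices for $T$ and proves the claim.

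We now show by induction on $j$ that a proper irreducible $Y$ of degree $\delta$ and codimension at least $r-j$ contains $V_T$ for at most $\Lambda(D+1)^j\delta^{2^j}$ sets $T$. For $j=0$, containment forces $Y=V_T$, so \eqref{eq:dep} holds. Let $j\ge1$. For each coordinate $\nu\in\dep(Y)$, fix a translate $Y_\nu\ne Y$ along that coordinate. If $V_T\subseteq Y$ and \eqref{eq:dep} fails, then $V_T\subseteq Y\cap Y_\nu$ for some $\nu\in\dep(Y)\setminus Q_T$. The components of $Y\cap Y_\nu$ have codimension at least $r-j+1$, and their degrees sum to at most $\delta^2$. Hence the number of sets $T$ is at most
\[
\Lambda+D\Lambda(D+1)^{j-1}(\delta^2)^{2^{j-1}}\le\Lambda(D+1)^j\delta^{2^j}.
\]
The lemma follows by taking $j=r-1$ and summing over the irreducible factors of $P$.
\end{proof}

\subsection{Revealing the Value}

\begin{theorem}\label{thm:value}
\begin{enumerate}
\item If games $M(z)$ of any size reveal the value away from $h$, then
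\[
\deg h\ge\sqrt{\frac{\Gamma}{n(D+1)}} .
\]
\item There is a formula of degree $O(nD^2\sqrt\Gamma)$ for an $(m+2)\times(n+1)$ game with the following properties. On every feasible instance where it is defined, its value is $-\opt(z)$, every minimax strategy is a rescaled optimal solution of $(Q)$, and every maximin strategy is a rescaled optimal solution of $(Q^*)$, each with one slack coordinate. The game is a primal reduction with $k=0$.
\end{enumerate}
\end{theorem}

For $m=n$, we have $\Gamma=\Theta(4^n/\sqrt n)$, so both bounds are $2^n$ up to polynomial factors.

\begin{proof}
\emph{Part 1.} Suppose that $h$ does not vanish on some $Z_T$. Choose a $T$-critical instance $z$ with $h(z)\ne0$ and with $c\tr x$ nonconstant on $E$. Let $\bar x$ lie in the relative interior of $E$. By Lemma~\ref{lem:perturb}, there are instances $z'\to z$ outside the exceptional null set with $\opt(z')\to c\tr\bar x$. By continuity, $\Phi(z,v(z))=c\tr\bar x$. This cannot hold for all such $\bar x$. So $h$ vanishes on all $\Gamma$ varieties $Z_T$, and Lemma~\ref{lem:count} gives the bound.

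\medskip\noindent
\emph{Part 2.} Let $\delta=\lceil nD\sqrt\Gamma\rceil$. We first find a nonzero real polynomial $h$ of degree at most $\delta$ that vanishes on every $Z_T$.

Consider the two maximal minors of the block of $T$ that omit its first and its last column. Both are homogeneous and vanish on $Z_T$. In the lexicographic order with the variables listed row by row, their leading monomials are their diagonals. These use disjoint sets of at most $n$ variables each. By division, every polynomial of degree at most $\delta$ agrees on $Z_T$ with a combination of monomials of degree at most $\delta$ that omit a variable from each diagonal. So vanishing on $Z_T$ imposes at most $n^2\binom{\delta+D-2}{D-2}$ linear conditions. Since
\[
\binom{\delta+D}{D}\Big/\binom{\delta+D-2}{D-2}>\frac{\delta^2}{D^2}\ge n^2\Gamma,
\]
the polynomial $h$ exists. We scale it so that the absolute values of its coefficients sum to $1$, and define
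\[
R=\sum_{\nu=1}^D\Big(z_\nu+\frac1{z_\nu}\Big),\qquad W=\frac{R^{7\delta}}{h(z)^2},\qquad K=R^6W .
\]

Let $z$ be feasible with $h(z)\ne0$. We show that $K$ bounds an optimal primal-dual pair. We have $R\ge2D$, and all data lie in $[1/R,R]$. Hence $|h(z)|\le R^\delta$ and $W\ge1$. Every feasible $x$ has $x_j\le b_1/A_{1j}\le R^2$, so $\one\tr x\le R^3<K$ and $\opt(z)\le R^4$. By LP duality and Carath\'eodory's theorem, there are $y_0,\dots,y_{m+n}\ge0$, at most $n$ of them nonzero, with
\begin{equation}\label{eq:mult}
\opt(z)\,t-c\tr x=\sum_{i=0}^{m+n}y_is_i .
\end{equation}
Here $y_0$ and $y=(y_1,\dots,y_m)$ form an optimal solution of $(Q^*)$, and $b\tr y=\opt(z)+\beta y_0$.

We claim that $y_0\le W$, and we may assume $y_0>1$. Then $y\ne\zero$, so the indices $i\ge1$ with $y_i>0$ lie in some $T\in\mathcal T$. Obtain $z'$ from $z$ by replacing $(a,\beta)$ with $(a+c/y_0,\ \beta+\opt(z)/y_0)$. By \eqref{eq:mult}, $z'\in Z_T$, and so $h(z')=0$. The entries of $z'$ are at most $R^5$ and differ from those of $z$ by at most $R^4/y_0$. Therefore
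\[
|h(z)|=|h(z)-h(z')|\le\delta R^{5(\delta-1)}\frac{R^4}{y_0}\le\frac{R^{6\delta}}{y_0},
\]
which gives $y_0\le R^{6\delta}/|h(z)|\le W$. It follows that $y_0+\one\tr y\le W+R(R^4+RW)<K$.

Now let the column player choose a vertex of the simplex $\{x\ge\zero:\one\tr x\le K\}$, and let the row player choose a vertex of $\{\eta\in\mathbb R^{m+1}:\eta\ge\zero,\ \one\tr\eta\le K\}$. The payment is $-\mathcal L(x,\eta)$, where
\[
\mathcal L(x,\eta)=c\tr x+\sum_{i=0}^m\eta_is_i(x).
\]
As $\mathcal L$ is affine in each argument, mixed strategies correspond to points of the simplices. Any optimal $x^*$ forms a saddle point with $\eta^*=(y_0,y)$, so the value is $-\opt(z)$. Conversely, let $x$ be a minimax strategy. Then $\eta^*$ minimizes $\mathcal L(x,\cdot)$ on its simplex. Since $\one\tr\eta^*<K$, it does so on the whole nonnegative orthant. Thus $x$ is feasible and $c\tr x=\mathcal L(x,\eta^*)=\opt(z)$. The argument for the row player is the same, using $\one\tr x^*<K$.

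Finally, $U(x,t)=(Kt-\one\tr x,\ x,\ -Kc\tr x)$ makes this game a primal reduction. The entries of $M$ and $U$ are polynomials of bounded degree in $z$ and $K$, and $K$ is a formula of degree $O(D\delta)$.
\end{proof}

\begin{corollary}\label{cor:bound}
Let $K(z)$ be a formula such that almost every feasible instance has an optimal primal-dual pair with $\one\tr x\le K(z)$ and $y_0+\one\tr y\le K(z)$. Then its degree is at least $\sqrt{\Gamma/(n(D+1))}$. Degree $O(nD^2\sqrt\Gamma)$ is attainable.
\end{corollary}

\begin{proof}
The Lagrangian game with the bound $K+1$ reveals the value away from the denominator of $K$, so the first part of Theorem~\ref{thm:value} applies. The upper bound was shown in the proof of the second part.
\end{proof}

\subsection{Sparse Dependencies}

We turn to the roles of the players. By a \emph{polynomial form of degree $\delta\ge1$}, we mean a linear form on $\mathbb R^{n+1}$ whose coefficients are real polynomials in $z$ of degree at most $\delta$. Such a form can vanish on $L_T$ at critical instances for a simple reason: it may be a combination of $s_0$ and a proper subfamily of $s_T$. The following lemma shows that, for all but a few $T$, there is no other reason, and it draws the two consequences that we need.

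\begin{lemma}\label{lem:sparse}
Let $g,g'$ be polynomial forms of degree $\delta$. There are a family $\mathcal F$ of $2^{O(n)}$ subsets of $[m]$, a nonzero polynomial $P$ of degree at most $2^{O(n)}\delta$, and a list $\mathcal R$ of $2^{O(n)}$ pairs of polynomials of degree at most $\delta+n$, with the following properties. Let $T\subseteq[m]$ have $n-1$ elements, let $T\notin\mathcal F$, and let $z_0$ be a flat $T$-critical instance with $P(z_0)\ne0$.
\begin{enumerate}
\item Suppose that $(s_T,g)$ is linearly dependent throughout $Z'_T$. Then, for all $z$ near $z_0$, we have $g=\lambda(z)s_0$ on $L_T(z)$, where $\lambda$ is continuous and either identically zero or nowhere zero.
\item Suppose that $(s_T,g,g')$ is linearly dependent throughout $Z_T$. Let $v_0\in\mathbb R$ be such that, at $z_0$, the form $g-v_0g'$ vanishes identically on $L_T$ while $g'$ does not. Then $v_0=f(z_0)/f'(z_0)$ for some $(f,f')\in\mathcal R$ with $f'(z_0)\ne0$.
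\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The family $\mathcal F$.} Consider the $2n+2$ coefficient polynomials of $g$ and $g'$. For $i\in[m]$, let $J_i$ be their $(2n+2)\times(n+1)$ Jacobian with respect to row $i$ of the data. For $H\subseteq[m]$, let $J_H$ consist of the matrices $J_i$, $i\in H$, placed side by side. We take ranks over the field of rational functions.

We scan $i=1,\dots,m$ and maintain two sets $H$ and $S$, both initially empty. If $J_{H\cup\{i\}}$ and $J_H$ have the same rank, we skip $i$. Otherwise we branch: we add $i$ either to $H$ or, provided that $|S|<n-1$, to $S$. Each addition to $H$ raises the rank, so a run makes at most $(2n+2)+(n-1)$ choices. Hence the tree of choices has at most $2^{3n+2}$ nodes. Let $\mathcal F$ consist of the sets $S$ at its leaves. For every $H$ in the tree, choose a nonzero minor of $J_H$ of order equal to its rank, and make it a factor of $P$.

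Let $P(z_0)\ne0$ and $\alpha\in\mathbb R^{2n+2}$. We claim that
\begin{equation}\label{eq:support}
\{i\in[m]:\alpha\tr J_i(z_0)\ne\zero\}\in\mathcal F\quad\text{whenever this set has at most $n-1$ elements.}
\end{equation}
To see this, follow the run that, at each branching, puts $i$ into $H$ exactly if $\alpha\tr J_i(z_0)=\zero$. The matrix $J_H$ keeps its rank at $z_0$. So for a skipped index $i$, the columns of $J_i(z_0)$ lie in the column span of $J_H(z_0)$, and $\alpha\tr J_i(z_0)=\zero$. The run therefore ends with $S$ equal to the set in \eqref{eq:support}.

We complete $P$ as follows. For each $S\in\mathcal F$ and each of the families $(s_S,g)$ and $(s_S,s_0,g)$ that is linearly independent over the rational functions, we include one nonzero maximal minor as a factor. Thus, if one of these families is dependent at $z_0$, then it is dependent identically. The list $\mathcal R$ consists of all pairs of corresponding maximal minors of $(s_S,s_0,g)$ and $(s_S,s_0,g')$, for $S\in\mathcal F$ with $|S|\le n-2$.

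\medskip\noindent
\emph{A sparse relation at $z_0$.} We treat both parts together. Let $\hat L(z)\subset\mathbb R^{n+1}$ be the common kernel of $s_T$, which is a plane for $z$ near $z_0$. In Part~1, put $G=g$ and $V=Z'_T$, let $X=(x,1)$ for some $x\in L_T(z_0)$, and let $\varphi$ be the form $t$. In Part~2, put $G=g-v_0g'$ and $V=Z_T$, let $X\in\hat L(z_0)$ be nonzero with $g'(X)=0$ at $z_0$, and let $\varphi$ be any linear form with $\varphi(X)=1$.

Let $z(\sigma)$ be a smooth real curve in $V$ with $z(0)=z_0$, and let $X(\sigma)\in\hat L(z(\sigma))$ be smooth with $X(0)=X$. Writing $G_z$ for the form $G$ at the data $z$, we claim that
\begin{equation}\label{eq:deriv}
\frac{d}{d\sigma}\,G_{z(\sigma)}(X(\sigma))\Big|_{\sigma=0}=0 .
\end{equation}
In Part~1, the function being differentiated is identically zero. In Part~2, choose a smooth $X'(\sigma)\in\hat L(z(\sigma))$ with $g'(X')=1$ at $\sigma=0$. By assumption, $G(X)g'(X')=G(X')g'(X)$ along the curve. At $\sigma=0$, the three factors $G(X)$, $G(X')$, and $g'(X)$ vanish, so differentiating gives \eqref{eq:deriv}.

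Keep $X$ fixed, and let $S$ be the set of rows $i\in[m]$ in which $z\mapsto G_z(X)$ has a nonzero gradient at $z_0$. Changing a row in $[m]\setminus T$ preserves both $V$ and $\hat L$, so $S\subseteq T$ by \eqref{eq:deriv}. By \eqref{eq:support}, $S\in\mathcal F$. Hence $S$ is a proper subset of $T$.

Next, take any $Y\in\mathbb R^{n+1}$ on which $s_S$, $s_0$, and $t$ vanish at $z_0$. Define $z(\sigma)$ by replacing $s_i$ with $s_i-\sigma s_i(Y)\varphi$ for all $i\in T$. Only rows in $T\setminus S$ change. Since $\sum_{i\in T}w_is_i(Y)=-s_0(Y)=0$, the relation $s_0=-\sum_{i\in T}w_is_i$ persists, and $z(\sigma)\in Z_T$. In Part~1, only $b$ changes, so we even have $z(\sigma)\in Z'_T$. We may take
\[
X(\sigma)=X+\frac{\sigma}{1-\sigma\varphi(Y)}\,Y .
\]
By the definition of $S$, the change of the data contributes nothing to \eqref{eq:deriv}. What remains is $G_{z_0}(Y)=0$. As $Y$ was arbitrary, $G_{z_0}\in\spn(s_S,s_0,t)$. Evaluating at a point of $L_T(z_0)$ shows that the coefficient of $t$ is zero. So
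\begin{equation}\label{eq:sparse}
G\in\spn(s_S,s_0)\quad\text{at }z_0 .
\end{equation}
Moreover, $(s_S,s_0)$ is independent at $z_0$, because $S\ne T$ and all $w_i$ are nonzero.

\medskip\noindent
\emph{Part 1.} By \eqref{eq:sparse} and the choice of $P$, the family $(s_S,s_0,g)$ is dependent identically. By Cramer's rule, $g=\lambda s_0+\sum_{i\in S}\lambda_is_i$ with rational coefficients that are defined at $z_0$. If $\lambda(z_0)=0$, then $(s_S,g)$ is dependent at $z_0$, hence identically, and so $\lambda$ is identically zero. Otherwise, $\lambda$ has no zero near $z_0$.

\medskip\noindent
\emph{Part 2.} At $z_0$, the family $(s_S,s_0,g')$ is independent, since $g'$ does not vanish on $L_T$. Choose $(f,f')\in\mathcal R$, belonging to $S$, with $f'(z_0)\ne0$. By \eqref{eq:sparse}, $f(z_0)=v_0f'(z_0)$.
\end{proof}

\subsection{Separating the Roles}

\begin{theorem}\label{thm:roles}
There is an absolute constant $\gamma\ge1$ such that, for all $m\ge n\ge2$, every primal reduction of size $N$ and degree $d$ with $k$ auxiliary variables satisfies
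\[
\binom{m}{n-1}\le\left(2^n\,m\,N\,d\,\binom Nk\right)^{\gamma}.
\]
\end{theorem}

\begin{proof}
Call a quantity \emph{small} if it is bounded by a power of $2^nmNd\binom Nk$ with an absolute exponent. Note that $k\le N$, since the columns of $U$ belonging to $\xi$ are independent. Call a feasible instance \emph{good} if it satisfies (i) and (ii) of Definition~\ref{def:primal}. We exclude a small number of $(n-1)$-element sets $T\subseteq[m]$ and derive a contradiction from any remaining one.

\medskip\noindent
\emph{Step 1: Eliminating the auxiliary variables.}
Write $U(x,t,\xi)=(\tilde q,u)$ and $\ell=\one\tr\tilde q$. Let $g_1,\dots,g_N$ be the entries of $\tilde q$ and of $u\one-M\tilde q$. We multiply the linear forms $g_j$, $u$, and $\ell$ by the square of the denominator of the formula, so that their coefficients are polynomials of degree at most $2d$. Call $x$ \emph{safe} at $z$ if, for some $\xi$, the point $(x,1,\xi)$ satisfies $g_1,\dots,g_N\ge0$ and $u=v(z)\ell$. The safe points form a convex set.

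For a $k$-element set $B\subseteq[N]$, let $\delta_B$ be the determinant of the coefficients of $\xi$ in $(g_j)_{j\in B}$, with $\delta_\emptyset=1$. We consider only those $B$ for which $\delta_B$ is a nonzero polynomial. Let $P_0$ be the product of these $\delta_B$, the denominator of the formula, and a nonzero minor of largest order of the numerator of $U$. Its degree is small. From now on, all instances satisfy $P_0(z)\ne0$.

The equations $g_j=0$, $j\in B$, determine $\xi$ as a linear function of $(x,t)$. Substituting this function into $g_j$, $u$, and $\ell$, and multiplying by $\delta_B^2$, gives polynomial forms $g_j^B$, $u^B$, and $\ell^B$ of degree $4(k+1)d$. Call $x$ \emph{$B$-safe} at $z$ if $g_j^B(x)\ge0$ for all $j$ and $u^B(x)=v(z)\ell^B(x)$. This condition is convex in $x$ and closed in $(z,x)$. We need three facts about points $x\ne\zero$; note that all feasible points are nonzero.
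\begin{enumerate}[label=(\alph*)]
\item $x$ is safe if and only if it is $B$-safe for some $B$, and then $\ell^B(x)>0$. In particular, safety is closed in $(z,x)$. At a good instance, $x^*$ is safe, and every safe feasible point is a multiple of $x^*$.
\item At a $T$-critical instance, all points of $E$ are safe.
\item If some point satisfies all constraints of an instance strictly, then all its optimal solutions are safe.
\end{enumerate}

For (a), consider the cone of all $(t,\xi)$ with $t\ge0$ and $g_j(tx,t,\xi)\ge0$ for all $j$. The map $(t,\xi)\mapsto U(tx,t,\xi)$ is injective, so this cone is pointed. By the definition of the value, $u\ge v(z)\ell$ holds on the cone, so $u=v(z)\ell$ defines a face. On this face, $\ell=0$ forces $(\tilde q,u)=\zero$. Hence its nonzero points have $\ell>0$, and they are exactly the points mapped to positive multiples of optimal solutions of $(\Col)$. This proves the statement on good instances. If $x$ is safe, the face contains an extreme ray of the cone with $t>0$. The line spanned by this ray is cut out by $k$ of the equations $g_j=0$. They have no nonzero solution with $t=0$, so they form a set $B$ with $\delta_B(z)\ne0$, and $x$ is $B$-safe. The converse is immediate.

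Fact (b) follows from (a) and Lemma~\ref{lem:perturb} if the objective is nonconstant on $E$, and otherwise by perturbing $c$ and passing to the limit.

For (c), suppose first that the optimal solution is unique. All nearby instances are feasible, so some sequence of good instances converges to the given one. Their optimal solutions converge to its optimal solution. Indeed, they are bounded, each strictly feasible point is eventually feasible, and such points are dense in the feasible region. So the optimal solution is safe. In general, each optimal vertex becomes the unique optimal solution after an arbitrarily small change of $c$. Hence all optimal vertices are safe, and so is their convex hull.

\medskip\noindent
\emph{Step 2: Choosing a critical instance.}
We apply Lemma~\ref{lem:sparse} in two rounds. In the first round, we apply it to the pair $(u^B,\ell^B)$ for each $B$, and we let $\mathcal R$ be the union of the resulting lists. In the second round, we apply it with $g'=0$ to each of the forms
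\[
g_j^B\qquad\text{and}\qquad f'u^B-f\ell^B,\qquad\text{for all $B$, all $j\in[N]$, and all }(f,f')\in\mathcal R .
\]
The number of applications and all degrees are small. Let $P$ be the product of $P_0$ and all the resulting polynomials. Its degree is small. We exclude every $T$ that lies in one of the families $\mathcal F$, and every $T$ for which $P$ vanishes on $Z'_T$. By Lemma~\ref{lem:count}, the number of excluded sets is small.

Suppose that some $T$ remains. By the genericity principle, we can choose a flat $T$-critical instance $z_0$ with $P(z_0)\ne0$ and with the following property: if a form $g$ of the second round vanishes on $L:=L_T(z_0)$ at $z_0$, then $(s_T,g)$ is dependent throughout $Z'_T$. Let $E\subset L$ be the feasible segment of $z_0$, and let $v_0=v(z_0)$.

For each $B$, the points of $L$ that are $B$-safe at $z_0$ form a closed interval, possibly empty. Choose $x^\circ$ in the relative interior of $E$ that is not an endpoint of any of these intervals. Call $B$ \emph{live} if $x^\circ$ is $B$-safe at $z_0$. Call $(B,j)$ \emph{active} if $B$ is live and $g_j^B(x^\circ)=0$ at $z_0$. For live $B$, all points of $L$ near $x^\circ$ are $B$-safe. Therefore, at $z_0$,
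\begin{equation}\label{eq:vanish}
u^B-v_0\ell^B\ \ (B\text{ live})\qquad\text{and}\qquad g_j^B\ \ ((B,j)\text{ active})\qquad\text{vanish on }L .
\end{equation}

Choose an open ball $\mathcal O$ of instances around $z_0$ and an open ball $\mathcal V$ around $x^\circ$ such that the following holds on $\mathcal O\times\mathcal V$. Points can be $B$-safe only for live $B$. For live $B$, we have $\ell^B>0$, and $g_j^B>0$ unless $(B,j)$ is active. Finally, $s_i>0$ for all $i\in[m+n]\setminus T$. We shrink $\mathcal O$ so that $L_T(z)$ is a line meeting $\mathcal V$ for all $z\in\mathcal O$.

We will use the following observation twice. If $z\in\mathcal O$ and all points of $L_T(z)\cap\mathcal V$ are safe, then two of them are $B$-safe for the same live $B$, and hence $u^B=v(z)\ell^B$ on all of $L_T(z)$.

\medskip\noindent
\emph{Step 3: The game along the line.}
By the genericity principle, there is a $T$-critical instance $z_1\in\mathcal O$ such that each determinant $\det(s_T,u^B,\ell^B)$ that vanishes at $z_1$ vanishes on all of $Z_T$. By (b) and the observation, this determinant does vanish at $z_1$ for some live $B$. So \eqref{eq:vanish} and Part~2 of Lemma~\ref{lem:sparse} give $(f,f')\in\mathcal R$ such that $\rho:=f/f'$ is defined at $z_0$ and $\rho(z_0)=v_0$.

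By \eqref{eq:vanish} again, $f'u^B-f\ell^B$ vanishes on $L$ at $z_0$ for \emph{every} live $B$. By the choice of $z_0$, Part~1 of Lemma~\ref{lem:sparse} applies to these forms and to the active forms $g_j^B$. After shrinking $\mathcal O$, we obtain that for all $z\in\mathcal O$, on the line $L_T(z)$,
\begin{equation}\label{eq:local}
u^B-\rho(z)\ell^B=\lambda_B(z)\,s_0\quad(B\text{ live}),\qquad\quad
g_j^B=\lambda_{B,j}(z)\,s_0\quad((B,j)\text{ active}).
\end{equation}
Each of the functions $\lambda_B$ and $\lambda_{B,j}$ has constant sign on $\mathcal O$: positive, negative, or zero.

\medskip\noindent
\emph{Step 4: Reading off the signs.}
Choose an affine function $\psi$ that is positive on $E$ and whose restriction to $L$ is not proportional to that of any live $\ell^B$ at $z_0$. Obtain $z_2\in\mathcal O$ from $z_0$ by replacing $s_0$ with $s_0+\varepsilon\psi$. We take $\varepsilon>0$ so small that $\psi$ and each live $\ell^B$ are still linearly independent on $L$ at $z_2$.

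At $z_2$, the quota is slack on $E$, so there is a strictly feasible point. As $z_0$ is flat, the set of optimal solutions at $z_2$ is $E$. By (c) and the observation, there is a live $B^*$ such that $u^{B^*}=v(z_2)\ell^{B^*}$ on $L$ and some point of $E$ is $B^*$-safe. By \eqref{eq:local},
\[
\big(v(z_2)-\rho(z_2)\big)\,\ell^{B^*}=\lambda_{B^*}(z_2)\,\varepsilon\psi\qquad\text{on }L,
\]
so $\lambda_{B^*}(z_2)=0$. Evaluating \eqref{eq:local} at the $B^*$-safe point gives $\lambda_{B^*,j}(z_2)\ge0$ for all active $(B^*,j)$. Since the signs are constant,
\begin{equation}\label{eq:signs}
\lambda_{B^*}=0\quad\text{and}\quad\lambda_{B^*,j}\ge0\qquad\text{on all of }\mathcal O .
\end{equation}

\medskip\noindent
\emph{Step 5: A suboptimal point is safe.}
Change $c$ slightly at $z_0$, so that the objective is nonconstant on $E$, and apply Lemma~\ref{lem:perturb} with $\bar x=x^\circ$. This gives a good instance $z_3\in\mathcal O$ whose optimal solution $x^*\in\mathcal V$ is the only zero of $s_0$ on $L_T(z_3)$. The point $x^*$ is $B$-safe for some live $B$. Evaluating \eqref{eq:local} at $x^*$ gives $v(z_3)=\rho(z_3)$.

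Now take $x\in L_T(z_3)\cap\mathcal V$ with $s_0(x)>0$. This point is feasible and differs from $x^*$. By \eqref{eq:local}, \eqref{eq:signs}, and the choice of $\mathcal O\times\mathcal V$, it is $B^*$-safe. By (a), it is therefore a multiple of $x^*$. But both points satisfy $A_ix=b_i>0$ for $i\in T$, so $x=x^*$. This contradiction shows that all $\binom m{n-1}$ sets were excluded.
\end{proof}

The theorem has content when $m$ is a large multiple of $n$. Padding extends it to all $m\ge n$.

\begin{corollary}\label{cor:roles}
There is an absolute constant $\epsilon>0$ such that, for all $m\ge n\ge1/\epsilon$, every primal reduction satisfies
\[
N\,d\,\binom Nk\ge\binom{m+n}{n}^{\epsilon}.
\]
In particular, the following statements hold for $m=n$.
\begin{enumerate}
\item If $k=O(1)$, then $Nd\ge2^{\Omega(n)}$.
\item If $N$ and $d$ are polynomial in $n$, then $k=\Omega(n/\log n)$.
\item If $N=O(n)$ and $d=2^{o(n)}$, then $k=\Omega(n)$.
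\end{enumerate}
\end{corollary}

\begin{proof}
Put $F=Nd\binom Nk$, $r=m/n$, and $r_0=2^{4\gamma}$. Suppose first that $r\ge r_0$. For $n$ above an absolute constant, both $2^n$ and $m\le r^{1+\log_2n}$ are at most $r^{n/(4\gamma)}$. Since $\binom m{n-1}\ge r^{n-1}$, Theorem~\ref{thm:roles} gives $F^\gamma\ge r^{n/2-1}\ge r^{n/4}$. On the other hand, $\binom{m+n}n\le(2er)^n\le r^{2n}$.

Now let $r<r_0$ and $n'=\lfloor m/r_0\rfloor<n$. We extend an instance with $n'$ goods to one with $n$ goods by setting, for $j>n'$,
\[
A_{ij}=\theta_{ij}A_{i1},\qquad a_j=\theta'_ja_1,\qquad c_j=\theta''_jc_1,
\]
with constants $\theta_{ij}>1$ and $\theta'_j,\theta''_j\in(0,1)$. Replacing good $j$ by good $1$ preserves feasibility and raises the objective, so no optimal solution uses the new goods. The smaller instance and the constants together parametrize an open set of instances diffeomorphically. By Fubini's theorem, for almost every choice of the constants, substituting into $(M,U)$ and deleting the columns of $U$ for the new goods gives a primal reduction for $n'$ goods, with the same $N$, $d$, and $k$. The first case now yields $F^\gamma\ge r_0^{n'/4}=2^{\Omega(m)}$, whereas $\binom{m+n}n\le4^m$.

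The first two statements follow from $\binom Nk\le N^k$. The third follows because $\binom Nk=2^{o(n)}$ whenever $N=O(n)$ and $k=o(n)$.
\end{proof}

\section{Discussion}

Our lower bounds carry over to every class of LPs that contains the instances of $(Q)$ as an open subset. This includes the class of all LPs, and the class with $c>\zero$ and one negative entry in the constraint vector. We close with an interpretation of the results and an account of their limits.

\subsection{Production Planning with a Quota}

Without a quota, the dual solution divides the profit among the resources, because $b\tr y=\opt(z)$. The shares $b_iy_i/\opt(z)$ sum to one, and they form the row player's strategy in the production planning game of \citet{ABV24}. With a quota, the identity becomes $b\tr y=\opt(z)+\beta y_0$, so the resources can be worth far more than the profit. In Example~\ref{ex:jump}, the price of the quota is $y_0=1/\varepsilon$. This happens when the quota almost cancels a combination of other constraints. There are $\Gamma$ maximal patterns of such a cancellation, and a formula that reveals the value must have a pole along each of them. Since they have codimension two, a single hypersurface of degree about $\sqrt\Gamma$ can contain them all.

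\subsection{Computational Considerations}\label{sec:comp}

The reduction of \citet{ABV24} for $A\ge\zero$ begins by testing the signs of some entries. Case distinctions of this kind, however numerous, do not help to reveal the value.

\begin{proposition}
Let $m\ge n-1$. Suppose that the game is chosen from finitely many formulas according to the signs of finitely many nonzero test polynomials, and that in each case $\opt(z)$ is, for almost every feasible instance, a continuous function of the value of the game. Then some test polynomial or denominator has degree at least $n$.
\end{proposition}

\begin{proof}
The games reveal the value away from the product of all test polynomials and denominators. By the proof of Theorem~\ref{thm:value}, this product vanishes on every $Z_T$. Take $T\subseteq[m]$. As $Z_T$ is irreducible, one of the factors vanishes on it. The block of $T$ is an $n\times(n+1)$ matrix of distinct variables, and the maximal minors of such a matrix generate a prime ideal of height two \citep{BV88}. This is therefore the ideal of $Z_T$, and its nonzero elements have degree at least $n$.
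\end{proof}

Our bounds concern degree and not running time. Repeated squaring reaches exponential degree in few steps, and an algorithm that branches on determinants can solve the LP before it writes down a game. Neither possibility is excluded here. It also matters that the data are real. For integer data, Cramer's rule and Hadamard's inequality show that $K=(1+\|z\|_2^2)^{O(n)}$ bounds an optimal primal-dual pair, so the Lagrangian game then has polynomial degree. Corollary~\ref{cor:bound} shows that such estimates have no counterpart of subexponential degree for real data. This answers, for formulas, the question about a priori bounds raised by the remark of \citet{AvS26}.

\subsection{Relationship with Dantzig's Reduction}

In Dantzig's game, the column player carries $m+1$ dual variables in addition to the primal solution (Example~\ref{ex:known}). For $m=n$, Corollary~\ref{cor:roles} shows that this overhead is optimal up to a constant factor among games of linear size and subexponential degree. Theorem~\ref{thm:value} gives the other extreme, with no auxiliary variables and degree about $2^n$.

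Our proof does not show that the auxiliary variables have to be dual variables, and the constant $\epsilon$ that it yields is very small. We leave open whether separating the roles requires the same degree $\sqrt\Gamma$ as revealing the value, and whether the logarithm in Corollary~\ref{cor:roles} can be removed.

\end{document}
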